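# Smoothed quantile regression Hessians without inversion bias

Claude

*Autonomous unpublished manuscript*

## Abstract

Distributed Newton methods for quantile regression invert a kernel Hessian computed from the $m$ observations of one machine, at the estimate fitted to those same observations. Existing theory treats this reuse of data as an error to be bounded. We show that it cancels the leading bias caused by matrix inversion. For the uniform kernel with bandwidth $h$, the inverse Hessian is unbiased up to an explicit scalar factor and an error of order $h^2+p/m$, apart from logarithms. The dimension $p$ may be nearly proportional to $m$, the errors may be heteroscedastic, and $h$ may be arbitrarily small. A bias of order at least $p/(mh)$ appears if the estimate is replaced by the true parameter, and one of the opposite sign appears for every other compactly supported unimodal kernel. As an application, averaging local Newton directions improves the contraction factor of distributed smoothed quantile regression from $(p/m)^{1/3}$ to $p/m$, while only vectors are transmitted.

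**Keywords:** quantile regression, kernel Hessian, inversion bias, distributed estimator

**MSC:** 62G08, 62G20, 60G55

## 1. Introduction

When data are spread over many machines, sending a gradient is cheap and sending a Hessian matrix is expensive. Many distributed estimators therefore multiply a global gradient by the inverse of a local Hessian. Their speed of convergence depends on the accuracy of this inverse.

For quantile regression (QR; Koenker and Bassett, 1978), the Hessian involves an unknown density. Consider the model

$$Y=X^\top\beta_0+\varepsilon,\qquad P(\varepsilon\le 0\mid X)=\tau, \tag{1.1}$$

where $X=(1,Z^\top)^\top\in R^p$ and $p\ge2$. Let $f(\cdot|x)$ be the conditional density of $\varepsilon$, and put

$$D=E\{f(0|X)XX^\top\},\qquad \bar f=Ef(0|X).$$

Both the Newton step and the asymptotic variance of QR depend on $D$ through $D^{-1}$. The usual estimator of $D$ is the kernel matrix of Powell (1991), which is also the Hessian of the convolution-smoothed loss of Fernandes et al. (2021).

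Chen et al. (2019) pooled kernel matrices across machines, at the cost of $p\times p$ messages. Jiang and Yu (2021) used only the $m$ observations on the master machine. Their algorithm first computes the unsmoothed QR estimator there, and then inverts the kernel Hessian at that estimator. Up to logarithms, they bounded the error of this matrix by $\sqrt{p/(mh)}+h$, which gives a contraction factor $(p/m)^{1/3}$. Tan et al. (2022) obtained the same factor with a surrogate loss. These bounds require $mh\gg p$ and do not separate bias from fluctuation. For fixed $p$, Kato (2012) derived the limiting distribution of Powell's estimator.

Fluctuations can be reduced by averaging the Newton directions of different machines (Wang et al., 2018). Averaging does not remove *inversion bias*, which arises because the inverse of an unbiased matrix estimator is biased (Dereziński et al., 2021). Known remedies reweight the machines (Dereziński and Mahoney, 2019), reweight the observations (Niu et al., 2025), or draw the observations from a determinantal distribution (Dereziński et al., 2020, 2022). Determinants also occur in QR. The finite-sample density of Koenker and Bassett (1978) contains one, and for fixed $p$, Knight (2008) found a determinant-weighted limit law for the covariates that QR interpolates. These works are the closest to ours, but none treats the mean of the inverse kernel Hessian.

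The first step of Jiang and Yu's algorithm raises the following question. The QR estimator makes $p$ residuals exactly zero, and the kernel gives those observations its largest weight. *What does this do to the inverse of the Hessian?* To our knowledge, the question has not been studied. Our answer has three parts.

(1) For the uniform kernel, the interpolated observations cancel the inversion bias. We determine the mean of the inverse up to a relative error $(h^2+p/m)\log^C m$, for $p$ up to $m/\log^Cm$ and with no lower bound on $h$.

(2) Both the reuse of data and the uniform kernel are needed. Dropping either produces a bias of order at least $p/(mh)$. Other kernels can be repaired by random thinning.

(3) The plain average of the local inverses yields a distributed estimator whose error contracts by the factor $p/m$, up to logarithms, at each iteration.

Section 2 defines the matrices and explains the cancellation. Section 3 states the main results, Section 4 gives the distributed estimator, and Section 5 discusses limitations. The proofs are in the Appendix.

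**Notation:** $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, $\Lambda_{\min}$ is the smallest eigenvalue, and $I(\cdot)$ is an indicator. The matrix $X_J$ has rows $X_i^\top$, $i\in J$. Positive constants $c,C$ depend only on $\tau$, the kernel and the constants in our conditions, and may change from line to line.

## 2. Smoothed Hessian matrix

### 2.1. Standard smoothed Hessian

Let $\{(X_i,Y_i)\}_{i=1}^m$ be independent observations from (1.1). Put $\rho_\tau(r)=r\{\tau-I(r<0)\}$ and $e_i(\beta)=Y_i-X_i^\top\beta$. The QR estimator $\hat\beta$ minimizes $\sum_i\rho_\tau\{e_i(\beta)\}$. For a kernel $K$, write $K_h=K(\cdot/h)/h$. The smoothed loss $m^{-1}\sum_i(\rho_\tau*K_h)\{e_i(\beta)\}$ has Hessian

$$H(\beta)=\frac1m\sum_{i=1}^mK_h\{e_i(\beta)\}X_iX_i^\top. \tag{2.1}$$

### 2.2. Smoothed Hessian at the QR estimator

The following heuristic explains the result and is not used in the proofs. Let $\Gamma=E\{f(0|X)(X^\top D^{-1}X)XX^\top\}$. By a second-order expansion, the fluctuations of $H$ increase the mean of its inverse by $(mh)^{-1}(\int K^2)D^{-1}\Gamma D^{-1}$. Meanwhile, an observation with covariate $x$ is interpolated with probability about $f(0|x)x^\top D^{-1}x/m$, so the zero residuals add $K(0)\Gamma/(mh)$ to $H(\hat\beta)$. Apart from smoothing bias, this suggests

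$$E\{H(\hat\beta)^{-1}\}-D^{-1}\approx\frac{\int K^2-K(0)}{mh}\,D^{-1}\Gamma D^{-1}.$$

For a density with its mode at zero, $\int K^2\le K(0)$, with equality only when the density is uniform.

To treat all kernels together, draw independent variables $U_i\in[0,1]$ with $P(U_i\ge t)=K(t)/K(0)$ for almost every $t>0$. Define

$$G(\beta)=\sum_{i=1}^mI\{|e_i(\beta)|\le hU_i\}X_iX_i^\top,\qquad\lambda=\frac{mh}{K(0)},\qquad\hat H=\frac{G(\hat\beta)}{\lambda}. \tag{2.2}$$

For the uniform kernel on $[-1,1]$, we have $U_i=1$ and $\hat H=H(\hat\beta)$, which is the matrix of Jiang and Yu (2021). In general, $\hat H$ is a thinned matrix whose mean given the data is $H(\hat\beta)$.

To make expectations well defined, we set $\hat H^{-1}=0$ when $\Lambda_{\min}(\lambda\hat H)<m^{-40}$. The same rule applies to $H(\beta)$, and to Gram matrices whose smallest eigenvalue is below $m^{-40}$. The proof shows that this rule affects $\hat H$ with probability $O(m^{-2})$, however small $h$ is.

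## 3. Mean of the inverse Hessian

We work under the following conditions, in which $l_1,\dots,l_4$ are positive constants.

**C1.** The kernel $K$ is a symmetric probability density. It vanishes outside $[-1,1]$, is continuous at zero, and is nonincreasing on $[0,\infty)$.

**C2.** The density $f(t|x)$ is twice differentiable in $t$, and $f,|f'|,|f''|\le l_2$. Moreover, $|f'(t|x)|\le l_2f(0|x)$ for $|t|\le1$, and $\Lambda_{\min}(D)\ge l_1$.

**C3.** For every unit vector $v$ and every $t>0$,
$$P(|v^\top X|\ge l_3t)\le2e^{-t^2/2},\qquad P(|v^\top X|\le t)\le l_3t.$$

**C4.** The law of $Z$ is a mixture in which $N(0,I_{p-1})$ has weight at least $l_4$.

**Remark 3.1.** The relative bound on $f'$ in C2 is automatic when $f(0|x)$ is bounded away from zero. No smoothness in $x$ and no moments of $\varepsilon$ are required. After an affine standardization, C3 and C4 cover well-conditioned Gaussian designs, their finite mixtures, and their mixtures with any design satisfying C3.

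Condition C4 can also be enforced. With probability $1/2$, replace each observation by an artificial one having $Z^*\sim N(0,I_{p-1})$ and $Y^*=\pm(a\|X^*\|+\zeta)$. Here $a\ge\|\beta_0\|$ is arbitrary, $\zeta$ has a smooth density supported on $[1,2]$, and the sign is negative with probability $\tau$. If the original law satisfies C2 and C3, the new law satisfies (1.1) and C2–C4, with $D/2$ in place of $D$.

Our main result is the following.

**Theorem 3.1.** *Under C1–C4 there is a constant $C$ such that, whenever $m\ge C$, $h>0$ and $(h+p/m)\log^Cm\le1$,*

$$\left\|\frac{E(\hat H^{-1})}{1-e^{-\lambda\bar f}}-D^{-1}\right\|\le\left(h^2+\frac pm\right)\log^Cm. \tag{3.1}$$

Thus every bandwidth between $C\log m/m$ and $\sqrt{p/m}$ gives a bias of order at most $p/m$, up to logarithms. This range includes $mh\ll p$, where $H(\beta_0)$ is singular with high probability. Letting $h\downarrow0$ in (3.1) and using bounded convergence gives a statement that involves no smoothing.

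**Corollary 3.1.** *Let $B$ be the set of observations interpolated by $\hat\beta$. Under C2–C4, for $m\ge C$ and $p\log^Cm\le m$,*

$$\left\|E\{(X_B^\top X_B)^{-1}\}-\bar fD^{-1}\right\|\le\frac pm\log^Cm.$$

The next theorem shows that the cancellation needs both of its ingredients.

**Theorem 3.2.** *Assume C1–C4, $m\ge C$, and $(p/m)\log^Cm\le h\le(p/m)^{1/3}\log^{-C}m$, with $C$ sufficiently large.*

*(i) For every kernel,* $\;p^{-1}\operatorname{tr}[E\{H(\beta_0)^{-1}\}-D^{-1}]\ge cp/(mh)$.

*(ii) If $K$ is not a uniform density,* $\;p^{-1}\operatorname{tr}[E\{H(\hat\beta)^{-1}\}-D^{-1}]\le-cp/(mh)$.

In this range $p/(mh)$ is of larger order than the right side of (3.1). For the uniform kernel, knowing $\beta_0$ therefore gives a more biased inverse than estimating it.

## 4. Distributed estimator with averaged inverse Hessians

Suppose that $M$ machines each hold $m$ independent observations from (1.1), and put $n=Mm$. Machine $k$ computes its QR estimator $\hat\beta_k$ and its matrix $\hat H_k$ from (2.2), with bandwidth

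$$h_1=\max\{(p/n)^{1/5},(p/m)^{1/2}\}.$$

Let $Q_h$ be the smoothed loss of all $n$ observations, with bandwidth $h$. Define

$$\bar A=\frac1M\sum_{k=1}^M\hat H_k^{-1},\qquad\beta^{0}=\frac1M\sum_{k=1}^M\hat\beta_k,\qquad\beta^{q+1}=\beta^q-\bar A\,\nabla Q_h(\beta^q). \tag{4.1}$$

The matrix $\bar A$ is never formed.

**Algorithm 1: Averaged inverse Hessian method.**

1. Each machine factorizes $\hat H_k$ and sends $\hat\beta_k$. The master computes $\beta^0$.
2. The master broadcasts $\beta^q$ and averages the returned local gradients to obtain $\nabla Q_h(\beta^q)$.
3. The master broadcasts this gradient, and machine $k$ returns $\hat H_k^{-1}\nabla Q_h(\beta^q)$.
4. The master computes $\beta^{q+1}$ from (4.1) and returns to step 2.

**Theorem 4.1.** *Assume C1–C4. Let $m\asymp n^r$ and $p\le m^{1-r'}$ for fixed $r,r'>0$, and let $n\to\infty$. Then*

$$\|\bar A-D^{-1}\|=O_p\left[\left\{\frac pm+\left(\frac pn\right)^{2/5}\right\}\log^Cn\right]. \tag{4.2}$$

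*If $(p/n)^{2/5}\le h\le(p/n)^{1/4}$, then for each fixed $q\ge1$,*

$$\|\beta^q-\beta_0\|=O_p\left\{\sqrt{\frac pn}+\left(\frac{p\log^Cn}{m}\right)^{q+1}\right\}. \tag{4.3}$$

The term $(p/n)^{2/5}$ is the usual bound for a kernel Hessian computed from the pooled data. By comparison, a local bias bound of the form $h_1^2+p/(mh_1)$ cannot fall below $(p/m)^{2/3}$, however many machines are averaged.

In Theorem 3.2 of Jiang and Yu (2021), the counterpart of the last term in (4.3) is $(p/m)^{1/2+q/3}$, up to logarithms. Their conditions are weaker than ours. Under C2, the single-machine bound would improve the exponent per iteration from $1/3$ to $2/5$, compared with $1$ in (4.3). Algorithm 1 uses two exchanges per iteration, so its exponent per exchange is $1/2$.

## 5. Discussion

We have shown that the interpolation performed by QR removes the leading inversion bias of the uniform-kernel Hessian. The proof does not approximate the distribution of the observations near the fitted hyperplane. It compares their density with a determinantal density only at pairs of configurations that differ in a bounded number of points. Errors therefore do not accumulate over the $p$ interpolated observations, which is why $p$ can be nearly as large as $m$.

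Several questions remain. We have not optimized the logarithmic factors or proved that the term $p/m$ in (3.1) is necessary. We do not know whether C4 can be dropped without modifying the data. Algorithm 1 is not claimed to minimize the number of communication rounds, and we report no numerical experiments. Finally, $\ell_1$-penalized QR also interpolates observations, so a similar cancellation may hold on its active set.

## Appendix A. Proof of main results

By equivariance we take $\beta_0=0$. Write $\ell=\log m$, $\eta=h+p/m$, $\psi(r)=\tau-I(r<0)$ and $x=(1,z^\top)^\top$. Let $\pi$ be the law of $X$. The symbol $\tilde O(a)$ denotes a quantity of norm at most $a\ell^C$. We assume that $m$ is large and that $\eta$ is below a sufficiently high negative power of $\ell$.

A quantity is *negligible* if it is $O(m^{-a})$ for every $a$, uniformly under our conditions. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability.

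By C3, the sets $\{\|x\|>\ell\sqrt p\}$ and $\{|x^\top a|>c\ell\|a\|\}$, for fixed $a$, have negligible $\pi$-measure. Almost surely, any $p$ covariate vectors are linearly independent, and no parameter value gives more than $p$ zero residuals.

**Lemma 1.** *The following hold w.o.p.*

*(a) $\max_i\|X_i\|\le\ell\sqrt p$, and $\|X_J\|^2\le\ell^2(p+|J|)$ for every index set $J$.*

*(b) For every $b$, at most $Cm\eta\ell^2$ observations satisfy $|e_i(b)|\le h$.*

*(c) If $h\ge p/m$, then for every $b$,*
$$\|G(b)/\lambda-D\|+\|H(b)-D\|\le\tilde O\{\sqrt{p/(mh)}\}+C(\|b\|+h^2).$$

**Proof.** For a unit vector $v$, C3 gives $E\exp(c\|X_Jv\|^2)\le2^{|J|}$. A union bound over $J$ and over a $1/2$-net of size $5^p$ proves (a).

Put $\delta=p\ell^2/m$, and let $P_m$ be the empirical measure. Boolean combinations of six half-spaces in the variables $(X,\varepsilon,U)$ form a class of VC dimension $O(p)$. The relative VC inequalities (Boucheron et al., 2005, Theorem 5.1) give, w.o.p. and uniformly over this class,

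$$|P_mA-PA|\le C(\sqrt{\delta PA}+\delta). \tag{A.1}$$

Since $P(|\varepsilon-X^\top b|\le h)\le2l_2h$, this proves (b).

For (c), apply (A.1) to $\{|\varepsilon-X^\top b|\le hU,\ (v^\top X)^2>t\}$ and integrate over $0<t<\ell^2$. With $(v^\top X_i)^2$ capped at $\ell^2$, the quantity $v^\top G(b)v/\lambda$ is then within $\tilde O\{\sqrt{p/(mh)}\}$ of its mean. By (A.1), the cap affects at most $Cm\delta$ observations. By (a), they contribute $\tilde O(p/\lambda)$. The cap changes the mean by a negligible amount. The same argument applies to $H(b)$ if we replace $U$ by a constant and then average over its law. Finally, C1–C3 give $EH(b)=EG(b)/\lambda=D+O(\|b\|+h^2)$. $\square$

We next split off a Gaussian part of the sample, in the spirit of Nummelin (1978). Fix $0<t_0\le1$ with $l_2t_0\le\min(\tau,1-\tau)/2$. Then

$$P(\varepsilon>t_0|X)\ge\frac{1-\tau}2,\qquad P(\varepsilon<-t_0|X)\ge\frac\tau2,$$

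and $|f(t|x)-f(0|x)|\le f(0|x)/4$ for $|t|\le t_0$.

Let $\pi_0$ be the law of $X$ when $Z$ is standard Gaussian. Put $\kappa_+=l_4(1-\tau)/2$ and $\kappa_-=l_4\tau/2$. Declare an observation with $\pm\varepsilon>t_0$ to be a *reserve* observation with probability

$$\kappa_\pm\frac{d\pi_0}{d\pi}(X)\Big/P(\pm\varepsilon>t_0|X)\le1.$$

The two reserve types have probabilities $\kappa_\pm$, and within each type $Z$ is standard Gaussian. The other observations are *ordinary*. Their subprobability law is $f^\circ(t|x)\,dt\,\pi(dx)$, where $f^\circ\le f$, with equality for $|t|\le t_0$.

Let $N_\pm$ count the reserve observations, and define

$$w=\sum_{\rm reserve}\psi(\varepsilon_i)Z_i,\qquad R=(N_+,N_-,w),\qquad\bar R=ER=(m\kappa_+,m\kappa_-,0).$$

Given the types and the ordinary data, $w\sim N(0,VI_{p-1})$, where $V=\tau^2N_++(1-\tau)^2N_-$. Consider the convex function

$$\tilde L(b)=\sum_{\rm ordinary}\rho_\tau\{e_i(b)\}+\sum_{\rm reserve}\psi(\varepsilon_i)e_i(b).$$

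For $0\le u\le1$ put $y(x,u)=(1-u,\,u,\,(\tau-u)z)\in R^{p+1}$, so that $\|y(x,u)\|\le\|x\|$. By the subgradient condition, $b$ minimizes $\tilde L$ if and only if

$$R+\sum_{\rm ordinary}y(X_i,u_i)=((1-\tau)m,\ \tau m,\ 0) \tag{A.2}$$

for some *marks* $u_i\in[0,1]$ satisfying $u_i=I\{e_i(b)<0\}$ whenever $e_i(b)\ne0$.

Let $\mathcal E_0$ be the event that $V>0$ and the set of minimizers is nonempty and bounded. On $\mathcal E_0$, an extreme minimizer interpolates $p$ ordinary observations. By (A.2), their marks are nonconstant affine functions of $w$, so almost surely none equals $0$ or $1$. The minimizer is therefore unique. From now on we call it $b$.

**Lemma 2.** *W.o.p., $\mathcal E_0$ holds, $\hat\beta=b$, no reserve observation has $|e_i(b)|\le h$, and*

$$\|b\|\le C\ell\sqrt{p/m},\qquad\|R-\bar R\|\le\ell\sqrt{mp}.$$

*If an event $\mathcal E$ holds w.o.p. and $\|\hat\beta\|\le1$ on $\mathcal E$, then $E\{\hat\beta I(\mathcal E)\}=\tilde O(p/m)$.*

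**Proof.** Both $R-\bar R$ and $\sum_i\psi(\varepsilon_i)X_i$ are sums of independent centered sub-Gaussian vectors. Their norms are therefore at most $\ell\sqrt{mp}$ w.o.p.

The quantity $\rho_\tau(\varepsilon-t)-\rho_\tau(\varepsilon)+t\psi(\varepsilon)$ equals $|t-\varepsilon|$ when $\varepsilon$ lies between $0$ and $t$, and is zero otherwise. By C2, C3 and the Cauchy–Schwarz inequality, there is $c_1>0$ such that $E\{f(0|X)I(|v^\top X|\ge c_1)\}\ge c$ for all unit $v$. Hence, for small $\|a\|=r$, the set

$$\{|X^\top a|\ge c_1r,\quad0<\varepsilon\operatorname{sign}(X^\top a)\le c_1r/2\}$$

has probability at least $cr$ and contains only ordinary observations. Take $r=C\ell\sqrt{p/m}$. By (A.1), w.o.p. and uniformly over $\|a\|=r$,

$$\tilde L(a)-\tilde L(0)\ge cmr^2-r\ell\sqrt{mp}>0.$$

Convexity gives $\mathcal E_0$ and $\|b\|\le r$.

The types, the ordinary data and $w$ determine $b$. Given these, a reserve covariate is Gaussian with mean $\psi(\varepsilon_i)w/V$ and covariance at most $I_{p-1}$. Thus w.o.p. every reserve observation satisfies $|X_i^\top b|\le C\ell\|b\|<t_0/2$, and so $|e_i(b)|>h$. The QR loss then equals $\tilde L$ near $b$, which implies $\hat\beta=b$.

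For the last claim we use a leave-one-out property of QR; compare Gibbs et al. (2025). Let $\check\beta$ be a QR estimator based on $m+1$ observations, and let $\check\beta_{-i}$ omit observation $i$. If $e_i(\check\beta)\ne0$, then $\check\beta$ minimizes the loss without observation $i$ minus $\psi\{e_i(\check\beta)\}X_i^\top\beta$. Adding the two optimality inequalities gives

$$\psi\{e_i(\check\beta)\}X_i^\top(\check\beta-\check\beta_{-i})\ge0.$$

Hence $e_i(\check\beta_{-i})$ has the same sign as $e_i(\check\beta)$. At most $p$ residuals vanish, so the subgradient condition yields

$$\Big\|\sum_{i=1}^{m+1}\psi\{e_i(\check\beta_{-i})\}X_i\Big\|\le\sqrt p\max_{|J|\le p}\|X_J\|.$$

The right side has mean $\tilde O(p)$ by Lemma 1(a). Therefore $E\mu(\hat\beta)=\tilde O(p/m)$, where $\mu(a)=E\{\psi(\varepsilon-X^\top a)X\}$. The function $\mu$ is bounded and equals $-Da+O(\|a\|^2)$. The claim follows. $\square$

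We now condition on $\mathcal E_0$. Divide the ordinary observations into three sets:

- $B$, those with $e_i(b)=0$;
- $W$, those with $0<|e_i(b)|\le hU_i$;
- $F$, the rest.

We identify $B$ and $W$ with their sets of covariate vectors. Put $\omega=(B,W)$, $S=B\cup W$ and $G=\sum_{S}x_ix_i^\top$. By Lemma 2, $G=G(\hat\beta)$ w.o.p. Our inverses of these matrices are bounded by $m^{40}$, while $(1-e^{-\lambda\bar f})/\lambda\ge c/m$. Negligible events therefore do not affect (3.1), and we may take $\hat H=G/\lambda$.

Let $\xi$ consist of $b$ and the data in $F$. Let $u$ be the vector of marks on $S$, and put $s=\sum_Sy(x_i,u_i)$. Equation (A.2) becomes $R=R_\xi-s$, where $R_\xi$ is determined by $\xi$. For $j=0,1$ define

$$f_j^\circ(x)=2\int_0^1K(t)f^\circ\{x^\top b+(1-2j)ht\,|\,x\}\,dt,$$

and define $\Psi$ by

$$e^{\Psi(N_+,N_-,w)}=\frac{(m\kappa_+)^{N_+}(m\kappa_-)^{N_-}}{N_+!\,N_-!}\,(2\pi V)^{-(p-1)/2}e^{-\|w\|^2/(2V)}.$$

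We set $e^\Psi=0$ if a count is negative or both counts vanish.

Extend the factorials by the gamma function. Differentiation gives $\|\nabla\Psi(\bar R)\|\le Cp/m$ and, on the ball $\|R-\bar R\|\le cm$,

$$\|\nabla^2\Psi\|\le C/m,\qquad\|\nabla^3\Psi\|\le C/m^2, \tag{A.3}$$

in the operator norms of multilinear forms.

We also need a reference law $P_u$ for the marks. The marks on $W$ are independent Bernoulli$(1/2)$ variables. Independently, the marks on $B$ are uniform on

$$\Big\{u\in[0,1)^p:\ \sum_ju_j\equiv\tau m\pmod1\Big\}.$$

Any $p-1$ marks on $B$ are thus independent and uniform on $[0,1]$.

**Lemma 3.** *For some measure $\varsigma$, the joint law of $(\xi,\omega,u)$, with $B$ and $W$ listed in random order, is*

$$\varsigma(d\xi)\,e^{\Psi(R_\xi-s)}\,\frac{\det(X_B)^2}{p!}\prod_{B}f^\circ(x_i^\top b|x_i)\pi(dx_i)\;\frac{\lambda^{|W|}}{|W|!}\prod_Wf^\circ_{u_i}(x_i)\pi(dx_i)\;P_u(du). \tag{A.4}$$

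**Proof.** We integrate the law of the data over the event (A.2). The roles of the observations can be assigned in $m!/(p!\,|W|!\,|F|!\,N_+!\,N_-!)$ ways. Multiply the weight of each observation by $m$, and divide the total by $m^m$. The reserve observations then contribute $e^{\Psi(R)}dw$. After integrating out its response and $U_i$, a point of $W$ with mark $u_i$ contributes $(\lambda/2)f^\circ_{u_i}(x_i)\pi(dx_i)$.

Change variables from the responses in $B$ to $b$. The Jacobian is $|\det X_B|$. For fixed $N_-$, equation (A.2) fixes $\sum_Bu_j$ and gives

$$w=\text{constant}+\sum_{j<p}u_j(z_j-z_p).$$

Changing variables from $w$ to $(u_1,\dots,u_{p-1})$ gives a second factor $|\det X_B|$. For each $(u_1,\dots,u_{p-1})$, exactly one integer $N_-$ places $u_p$ in $[0,1)$. Summing over $N_-$ therefore produces the stated law of the marks on $B$. All remaining factors depend only on $\xi$. $\square$

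Call $\xi$ *regular* if $\|b\|\le\ell^2\sqrt{p/m}$ and $\|R_\xi-\bar R\|\le\ell^2m\sqrt\eta$. For regular $\xi$, put

$$\theta=\nabla\Psi(R_\xi)=\tilde O(\sqrt\eta),\qquad\Delta(s)=\nabla\Psi(R_\xi-s)-\theta,\qquad[x,a]=\max_{0\le u\le1}|y(x,u)^\top a|,$$

$$\mathcal X=\{x:\ \|x\|\le\ell\sqrt p,\ |x^\top b|\le\ell\|b\|,\ [x,\theta]\le\ell\|\theta\|\}.$$

Call $(\omega,u)$ *$j$-good* if $S\subset\mathcal X$, $\|s\|\le\ell^jm\eta$, and $[x,\Delta(s)]\le\ell^j\eta$ for every $x\in S$.

For $x_j\in B$, let $\mathbf n_j$ be a unit normal to $B\setminus\{x_j\}$. Call $\omega$ *stable* if $|\mathbf n_j^\top x|\ge m^{-8}$ for all $j$ and all $x\in W\cup\{x_j\}$.

**Lemma 4.** *W.o.p., $\xi$ is regular and $(\omega,u)$ is 6-good. With probability $1-O(m^{-2})$, $\omega$ is also stable.*

**Proof.** Lemma 1 gives $|S|\le Cm\eta\ell^2$, and hence $\|s\|\le|S|+|S|^{1/2}\|X_S\|\le Cm\eta\ell^3$, w.o.p. Regularity follows from Lemma 2.

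Fix a position $i$ in $S$, and put $s_{-i}=s-y(x_i,u_i)$. Condition on $\xi$, all marks, and all other covariates in $S$. Suppose that $\xi$ is regular and $\|s_{-i}\|\le m\eta\ell^4$. This event is determined by the conditioning variables and holds for all $i$ w.o.p. By (A.4), the density of $x_i$ with respect to $\pi$ is proportional to

$$a(x)\exp\{(\tau-u_i)z^\top w_{-i}/V-(\tau-u_i)^2\|z\|^2/(2V)\}.$$

Here $w_{-i}$ is the last block of $R_\xi-s_{-i}$, $V\asymp m$, and $w_{-i}/V=\tilde O(\sqrt\eta)$. The factor $a(x)$ is $(\mathbf n_i^\top x)^2f^\circ(x^\top b|x)$ for a position in $B$, and $f^\circ_{u_i}(x)$ for a position in $W$.

This function has $L^2(\pi)$ norm at most $C$ by C3. Outside a set of negligible measure, the exponential is at least $1/2$ and the density factor is at least $f(0|x)/2$. Its integral is thus at least $c$ by C2. Consequently, for any set $A$ determined by the conditioning variables,

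$$P(x_i\in A\mid\cdots)\le C\pi(A)^{1/2}.$$

A union bound shows that, w.o.p., every $x_i$ lies in $\mathcal X$ and satisfies $[x_i,\Delta(s_{-i})]\le\ell\|\Delta(s_{-i})\|\le C\eta\ell^5$. By (A.3), replacing $s_{-i}$ by $s$ adds at most $C\|x_i\|^2/m$. This proves goodness. Each of the at most $m^2$ stability inequalities fails with probability $O(m^{-4})$, by C3. $\square$

Stability has the following consequence. Suppose that $\omega$ is stable, $B\cup\{x\}\subset\mathcal X$, and $|\mathbf n_j^\top x|\ge m^{-8}$. Then

$$\Lambda_{\min}(X_J^\top X_J)\ge m^{-38}\quad\text{for }J=B\text{ and }J=(B\setminus\{x_j\})\cup\{x\}. \tag{A.5}$$

Indeed, the columns of $X_B^{-1}$ are $\mathbf n_j/(\mathbf n_j^\top x_j)$, so $\|X_B^{-1}\|\le m^9$. Write a unit vector as $\alpha\mathbf n_j+a$ with $a\perp\mathbf n_j$. If $\|a\|\ge m^{-10}$, eigenvalue interlacing gives $\|X_{B\setminus\{x_j\}}a\|\ge m^{-19}$. Otherwise $|x^\top(\alpha\mathbf n_j+a)|\ge m^{-8}/2-m^{-9}$.

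Next we introduce the comparison law. Let $\sigma$ be a finite, compactly supported measure with nonsingular second moment matrix. A *volume sample* from $\sigma$ is a set of $p$ points with density proportional to $\det(x_1,\dots,x_p)^2$ with respect to $\sigma^{\otimes p}$. For $v\ne0$, a *$v$-sample* has $p-1$ points and density proportional to $\det(x_1,\dots,x_{p-1},v)^2$.

These are the determinantal processes associated with the subspaces $\{x\mapsto a^\top x:a\in R^p\}$ and $\{x\mapsto a^\top x:a\perp v\}$ of $L^2(\sigma)$. Determinantal processes associated with nested finite-dimensional subspaces admit a coupling by inclusion. This is due to Lyons and Goldman; see Lyons (2014, Theorems 2.7 and 3.8) and Møller and O'Reilly (2021, Lemma 1). We use the following two consequences.

**(F1)** A $v$-sample can be coupled to be a subset of a volume sample.

**(F2)** Let $\sigma$ be counting measure on a finite set $S$ in general position, with $|S|>p$ and $x\in S$. Volume samples conditioned to contain $x$ and to omit $x$ can be coupled to differ by one exchange. Hence volume samples from $S$ and from $S\setminus\{x\}$ can be coupled to differ by at most one exchange.

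Fact (F2) is (F1) applied to $S\setminus\{x\}$ with $v=x$.

For regular $\xi$, take

$$\sigma(dx)=I(x\in\mathcal X)f(x^\top b|x)e^{-\theta^\top y(x,1/2)}\pi(dx),\qquad D_\xi=\int xx^\top\sigma(dx).$$

Then $\sigma\le C\pi$ and $D_\xi=D+\tilde O(\sqrt\eta)$. Let $\nu$ be the law under which $B$ is a volume sample from $\sigma$ and $W$ is an independent Poisson process with intensity $\lambda\sigma$. By (A.4), the conditional law of $(\omega,u)$ given $\xi$, restricted to $S\subset\mathcal X$, is

$$c_\xi\,\Omega(\omega,u)\,\nu(d\omega)P_u(du),\qquad\Omega=\exp\Big\{\Psi(R_\xi-s)+\sum_S\theta^\top y(x_i,\tfrac12)\Big\}\prod_W\frac{f^\circ_{u_i}(x_i)}{f(x_i^\top b|x_i)}, \tag{A.6}$$

for a constant $c_\xi$. Points of $\mathcal X$ with $f(0|x)=0$ carry no mass under either law, by C2. Put

$$\mathcal M_j(\omega)=E_u[\Omega(\omega,u)I\{(\omega,u)\text{ is }j\text{-good}\}].$$

**Lemma 5.** *Let $\xi$ be regular. Let $\omega,\omega'$ be configurations in $\mathcal X$ with $|B\setminus B'|\le2$, $|S\setminus S'|\le1$ and $|S'\setminus S|\le1$. Let $\mathcal N$ be the set of marks for which $(\omega,u)$ is 6-good and*

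$$[x,\Delta(s)]\le\ell\|\Delta(s)\|\quad\text{for }x\in S'\setminus S. \tag{A.7}$$

*Then $E_u\{\Omega(\omega,u)I(\mathcal N)\}\le e^{\tilde O(\eta)}\mathcal M_8(\omega')$.*

**Proof.** Form a *core* from $W\cap W'$ and $p-2$ points of $B\cap B'$. Each configuration has at most five further points, which we call *loose*. The core marks have the same reference law in both configurations. Given the core marks, every loose mark has mean $1/2$.

Fix core marks under which $\mathcal N$ has positive conditional probability. Let $s_0$ and $\Omega_0$ be $s$ and $\Omega$ computed from the core alone. Changing a bounded number of terms in $s$ changes its norm by $O(\ell\sqrt p)$. By (A.3), it changes $[x,\Delta(s)]$ by $O(\ell^2p/m)$ for $x\in\mathcal X$. Together with (A.7), this shows that both configurations are 8-good for all values of their loose marks. It also gives $[x,\Delta(s_0)]\le\ell^8\eta$ for every loose point.

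By C2, each ratio in (A.6) is $1+O(h)$. Expanding $\Psi$ about $R_\xi-s_0$ therefore gives, for either configuration,

$$\Omega=\Omega_0\exp\Big[-\sum_{\rm loose}\theta^\top\{y(x_i,u_i)-y(x_i,\tfrac12)\}+\tilde O(\eta)\Big].$$

The sum is $\tilde O(\sqrt\eta)$. It has conditional mean zero, because $y$ is affine in the mark. Thus the conditional mean of $\Omega$ is $\Omega_0e^{\tilde O(\eta)}$ in both configurations. Integrating over the core marks proves the lemma. $\square$

**Proof of Theorem 3.1.** Fix a unit vector $v$. Since the matrices are symmetric, it suffices to estimate $E(v^\top\hat H^{-1}v)$ uniformly in $v$. Define

$$\mathcal L(b,R)=\int xx^\top\big\{f'(0|x)x^\top b-f(0|x)\,y(x,\tfrac12)^\top\nabla^2\Psi(\bar R)(R-\bar R)\big\}\pi(dx).$$

This is linear in $(b,R-\bar R)$, and its norm is at most $C(\|b\|+\|R-\bar R\|/m)$. By Lemma 2 and $ER=\bar R$,

$$E\{\mathcal L(b,R)I(\mathcal E)\}=\tilde O(p/m) \tag{A.8}$$

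for every event $\mathcal E$ that holds w.o.p. and on which $\|b\|\le1$.

*Step 1: a relative error $\tilde O(\eta)$ for every bandwidth.*

Fix a regular $\xi$, and put $\Phi=v^\top\operatorname{adj}(G)v/\det G$. Let $\Pi$ be the law of a Poisson process with intensity $\lambda\sigma$. The Cauchy–Binet formula gives two facts.

- Under $\nu$, the set $S$ has density $\det G/\det(\lambda D_\xi)$ with respect to $\Pi$. Given $S$, the set $B$ is a volume sample from $S$.
- The union of a $v$-sample and an independent Poisson process has density $v^\top\operatorname{adj}(G)v/\{v^\top\operatorname{adj}(\lambda D_\xi)v\}$ with respect to $\Pi$.

The union in the second fact has at least $p$ points exactly when its Poisson part is nonempty. The total mass of $\sigma$ is $(D_\xi)_{11}$. Hence

$$\lambda E_\nu\Phi=\chi(D_\xi),\qquad\text{where }\chi(A)=(1-e^{-\lambda A_{11}})\,v^\top A^{-1}v. \tag{A.9}$$

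This is the inverse-moment formula for determinantal designs (Dereziński et al., 2020, 2022). We must transfer it from $\nu$ to (A.6).

Let $\nu'=\Phi\nu/E_\nu\Phi$. Under $\nu'$, the set $S$ is the union of a $v$-sample and a Poisson process conditioned to be nonempty. Given $S$, the set $B$ is again a volume sample from $S$. We couple $\nu$ and $\nu'$ as follows.

Use (F1) to draw a $v$-sample $B^-$ and a volume sample $B^-\cup\{x^-\}$. Independently, draw $W^0\sim\Pi$ and a point $x^+$ with law proportional to $\sigma$. A Poisson count conditioned to be positive lies stochastically between the original count and that count plus one, as their likelihood ratios show. By quantile coupling of the counts, we can choose $W^1\in\{W^0,W^0\cup\{x^+\}\}$ with the conditioned law. Put

$$S=B^-\cup\{x^-\}\cup W^0,\qquad S'=B^-\cup W^1.$$

Each set is obtained from $S\cup S'$ by deleting at most one point. Given $(S,S')$, use (F2) twice to draw new volume samples $B$ from $S$ and $B'$ from $S'$, with $|B\setminus B'|\le2$. The resulting configurations satisfy $\omega\sim\nu$ and $\omega'\sim\nu'$, and Lemma 5 applies in both directions. Let $G'$ be the Gram matrix of $S'$, and put $I'=I\{\Lambda_{\min}(G')\ge m^{-40}\}$.

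The point $x^+$ is independent of $\omega$ and its reference marks, and its law is at most $C\pi$. With conditional probability $1-O(m^{-7})$, it satisfies (A.7) and $|\mathbf n_j^\top x^+|\ge m^{-8}$ for every $j$. If $\omega$ is stable, (A.5) then gives $I'=1$. By Lemma 5,

$$E_\nu\{I(\text{stable})\mathcal M_6\}\le e^{\tilde O(\eta)}E_{\nu'}(I'\mathcal M_8). \tag{A.10}$$

For the reverse comparison we need to control $x^-$, although the coupling in (F1) is not explicit. The law of $(B^-,x^-)$ is dominated by the sum over all $p$ ways of deleting a point from a volume sample. Given $B^-$, the $\sigma$-density of $x^-$ is therefore at most

$$v^\top D_\xi^{-1}v\;\frac{\det(B^-,x)^2}{\det(B^-,v)^2}.$$

Given $S'$, a subset $B^-$ has probability $\det(B^-,v)^2/\{v^\top\operatorname{adj}(G')v\}$. Also, $B'$ is independent of $x^-$ given $S'$. By Cauchy–Binet, the $\sigma$-density of $x^-$ given $\omega'$ is at most

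$$v^\top D_\xi^{-1}v\;\frac{x^\top\operatorname{adj}(G')x}{v^\top\operatorname{adj}(G')v}.$$

If $I'\mathcal M_6(\omega')>0$, then $|S'|\le m$ and this bound is at most $m^{44}$ on $\mathcal X$. For fixed 6-good marks on $\omega'$, the point $x^-$ thus violates the corresponding condition (A.7) with negligible probability. Lemma 5, with the two configurations interchanged, gives

$$E_{\nu'}(I'\mathcal M_6)\le e^{\tilde O(\eta)}E_\nu\mathcal M_8. \tag{A.11}$$

Multiply (A.10) and (A.11) by $c_\xi\chi(D_\xi)$, and note that $c_\xi E_\nu\mathcal M_8\le1$. By (A.6) and (A.9),

$$E(v^\top\hat H^{-1}v\mid\xi)\ge e^{-\tilde O(\eta)}\chi(D_\xi)\,P(\text{stable and 6-good}\mid\xi),$$

$$E\{v^\top\hat H^{-1}v\,I(\text{6-good})\mid\xi\}\le e^{\tilde O(\eta)}\chi(D_\xi).$$

It remains to average over $\xi$. Taylor's theorem and (A.3) give $D_\xi=D+\mathcal L(b,R_\xi)+\tilde O(\eta)$. W.o.p., replacing $R_\xi$ by $R$ costs $\tilde O(\eta)$.

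The first two derivatives of $t\mapsto\log(1-e^{-\lambda t})$ are bounded in absolute value by $1/t$ and $1/t^2$, for every $\lambda>0$. Thus $\chi(D_\xi)/\chi(D)$ equals one, plus a bounded linear functional of $\mathcal L(b,R)$, plus $\tilde O(\eta)$. Lemma 4 and (A.8) now give

$$E(v^\top\hat H^{-1}v)=\chi(D)\{1+\tilde O(\eta)\}.$$

This proves (3.1) when $h\le p\ell^{C_1}/m$, for any fixed $C_1$.

*Step 2: larger bandwidths.*

Suppose that $h>p\ell^{C_1}/m$, with $C_1$ sufficiently large. Then $\eta\le2h$ and $e^{-\lambda\bar f}$ is negligible. By Lemmas 1, 2 and 4, w.o.p.

$$\xi\text{ is regular},\qquad S\subset\mathcal X,\qquad\lambda D/2\preceq G\preceq2\lambda D. \tag{A.12}$$

This event is determined by $(\xi,S)$. On it, the leverages $g_i=x_i^\top G^{-1}x_i$ satisfy $g_i=\tilde O\{p/(mh)\}\le1/4$.

Put $a_i=P(x_i\in B\mid\xi,S)$ and $\epsilon=P(\text{not 6-good}\mid\xi,S)$. A volume sample from $S$ contains $x_i$ with probability $g_i$. Apply (F2) and Lemma 5 with $S'=S$, in both directions. On (A.12) this gives

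$$(1-g_i)(a_i-\epsilon)\le e^{\tilde O(h)}g_i(1-a_i),\qquad g_i(1-a_i-\epsilon)\le e^{\tilde O(h)}(1-g_i)a_i.$$

Since $(1-g_i)a_i-g_i(1-a_i)=a_i-g_i$, we obtain

$$|a_i-g_i|\le\tilde O(h)g_i+\epsilon=\tilde O(p/m)+\epsilon. \tag{A.13}$$

By Lemma 4, the mean of $\epsilon$ on (A.12) is negligible.

Next, compare (A.4) before and after a point is added to $W$. For a bounded function $\phi$ of $\xi$, a marked configuration and a further point, this gives

$$E\sum_{x_i\in W}\phi(\omega-x_i;x_i)=\frac\lambda2\,E\sum_{j=0}^1\int\phi(\omega;x)f_j^\circ(x)\,e^{\Psi\{R-y(x,j)\}-\Psi(R)}\pi(dx). \tag{A.14}$$

Here $\xi$ and the marks are suppressed. Removing $x_i$ changes $R$ to $R+y(x_i,u_i)$. Put

$$\tilde v(R)=D^{-1}v-D^{-1}\mathcal L(b,R)D^{-1}v,$$

and let $\mathcal A$ be the event that $\|b\|\le\ell^2\sqrt{p/m}$, $\|R-\bar R\|\le2\ell\sqrt{mp}$ and $G\succeq\lambda D/4$. We apply (A.14) to

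$$\phi(\omega;x)=I(\mathcal A)\,I(\|x\|\le\ell\sqrt p)\;v^\top G^{-1}xx^\top\tilde v(R).$$

Consider first the right side. With $\bar h=2h\int_0^1tK(t)\,dt$, condition C2 gives

$$f_j^\circ(x)=f(0|x)+f'(0|x)\{x^\top b+(1-2j)\bar h\}+O\{(x^\top b)^2+h^2\}.$$

The remainder also covers the difference between $f^\circ$ and $f$, which matters only when $|x^\top b|>t_0/2$. On $\mathcal A$, the exponential in (A.14) equals $1-y(x,j)^\top\nabla\Psi(R)+\tilde O(p/m)$, outside a set whose contribution is negligible by C3. Averaging over $j$ cancels the term linear in $\bar h$. By (A.3), the right side of (A.14) is therefore

$$E\big[I(\mathcal A)\,v^\top\hat H^{-1}\{D+\mathcal L(b,R)\}\tilde v(R)\big]+\tilde O(h^2+p/m)=E(v^\top\hat H^{-1}v)+\tilde O(h^2+p/m).$$

On the left side, all indicators equal one w.o.p., and

$$(G-x_ix_i^\top)^{-1}x_i=G^{-1}x_i/(1-g_i).$$

Replacing $\tilde v\{R+y(x_i,u_i)\}$ by $\tilde v(R)$ changes $x_i^\top\tilde v$ by $\tilde O(p/m)$. The total cost is also $\tilde O(p/m)$, because $|S|=G_{11}$ and $\sum_S|v^\top G^{-1}x_i|\le(|S|\,v^\top G^{-1}v)^{1/2}\le C$. Apart from this cost and negligible events, the left side is the mean of

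$$v^\top\tilde v(R)+v^\top G^{-1}T\tilde v(R),\qquad T=\sum_S\frac{g_i-I(x_i\in B)}{1-g_i}\,x_ix_i^\top.$$

By (A.8), the first term has mean $v^\top D^{-1}v+\tilde O(p/m)$.

For the second term, Lemma 1(a) gives $G^{-1}T=\tilde O\{p/(mh)\}$, and Lemma 4 gives $\tilde v(R)-\tilde v(R_\xi)=\tilde O(h)$, both w.o.p. We may thus replace $\tilde v(R)$ by $\tilde v(R_\xi)$ at a cost $\tilde O(p/m)$. Now condition on $(\xi,S)$. On (A.12), inequality (A.13) gives

$$\|E(T\mid\xi,S)\|\le\{\tilde O(p/m)+2\epsilon\}\|G\|.$$

The second term therefore has mean $\tilde O(p/m)$. Equating the two sides of (A.14) proves (3.1). $\square$

**Proof of Theorem 3.2.** For positive definite matrices $A$ and $A_0$,

$$A^{-1}=A_0^{-1}-A_0^{-1}(A-A_0)A_0^{-1}+A_0^{-1}(A-A_0)A^{-1}(A-A_0)A_0^{-1}.$$

If both lie between $D/2$ and $2D$, the last term has trace at least $c\|A-A_0\|_F^2$. In both applications below, these bounds hold w.o.p. by Lemmas 1 and 2, and $A_0$ is a conditional mean of $A$. The linear term then has negligible mean. Up to a negligible error,

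$$E\operatorname{tr}A^{-1}\ge E\operatorname{tr}A_0^{-1}+cE\|A-A_0\|_F^2. \tag{A.15}$$

For (i), take $A=H(0)$ and $A_0=EH(0)=D+O(h^2)$. By Cauchy–Schwarz, $E\{f(0|X)\|X\|^4\}\ge(\operatorname{tr}D)^2/\bar f$. Hence

$$E\|A-A_0\|_F^2=\frac{E\{K_h^2(\varepsilon)\|X\|^4\}-\|A_0\|_F^2}{m}\ge\frac{cp^2}{mh}.$$

Since $h^2=o\{p/(mh)\}$, part (i) follows.

For (ii), take $A=\hat H$ and $A_0=H(\hat\beta)$. With $k_i=K\{e_i(\hat\beta)/h\}/K(0)$,

$$E(\|A-A_0\|_F^2\mid\text{data})=\lambda^{-2}\sum_ik_i(1-k_i)\|X_i\|^4.$$

Because $K$ is not uniform, there are $0<t_1<t_2<1$ such that $k_i(1-k_i)\ge c$ on $J=\{i:t_1h<|e_i(\hat\beta)|\le t_2h\}$. Apply Lemma 1(c) to the uniform kernel with bandwidths $t_1h$ and $t_2h$. W.o.p.,

$$X_J^\top X_J=2m(t_2-t_1)h\{D+o(1)\}.$$

The first diagonal entry gives $|J|\le Cmh$, and the trace gives $\sum_J\|X_i\|^2\ge cmhp$. Therefore $\sum_J\|X_i\|^4\ge cmhp^2$. By (A.15),

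$$E\operatorname{tr}H(\hat\beta)^{-1}\le E\operatorname{tr}\hat H^{-1}-cp^2/(mh).$$

Theorem 3.1 completes the proof. $\square$

**Proof of Theorem 4.1.** The number of machines is polynomial in $m$, so events that hold w.o.p. on each machine hold w.o.p. on all machines together. By Lemmas 1 and 2, w.o.p.,

$$\max_k\|\hat H_k^{-1}-D^{-1}\|\le\tilde O\{\sqrt{p/(mh_1)}\}+Ch_1^2.$$

Truncate each difference at this bound, which changes its mean negligibly. Theorem 3.1 bounds that mean. By the matrix Hoeffding inequality (Tropp, 2012), the average of $M$ independent centered symmetric $p\times p$ matrices of norm at most $a$ is $O_p\{a\sqrt{\log(2p)/M}\}$. Thus

$$\|\bar A-D^{-1}\|=O_p\big[\{h_1^2+p/m+\sqrt{p/(nh_1)}\}\log^Cn\big],$$

which is (4.2).

Put $\varrho=\{p/m+(p/n)^{3/10}\}\log^Cn$. Lemma 2 and independence across machines give $\|\beta^0\|=O_p(\varrho)$. The gradient $\nabla Q_h(0)$ has mean $O(h^2)$ and total variance $O(p/n)$, so its norm is $O_p(\sqrt{p/n})$. Write

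$$\nabla Q_h(\beta^q)=\nabla Q_h(0)+H_q\beta^q,\qquad H_q=\int_0^1\nabla^2Q_h(t\beta^q)\,dt.$$

Lemma 1(c), applied to the pooled sample, gives $\|H_q-D\|=O_p(\varrho+\|\beta^q\|)$. By (4.1) and (4.2),

$$\|\beta^{q+1}\|=O_p\{(\varrho+\|\beta^q\|)\|\beta^q\|+\sqrt{p/n}\}.$$

Induction yields $\|\beta^q\|=O_p(\varrho^{q+1}+\sqrt{p/n})$. For $q\ge1$ we have $\{(p/n)^{3/10}\log^Cn\}^{q+1}=o(\sqrt{p/n})$, and (4.3) follows. $\square$

## References

Boucheron, S., Bousquet, O., Lugosi, G., 2005. Theory of classification: a survey of some recent advances. ESAIM: Probability and Statistics 9, 323–375.

Chen, X., Liu, W., Zhang, Y., 2019. Quantile regression under memory constraint. The Annals of Statistics 47, 3244–3273.

Dereziński, M., Liang, F., Mahoney, M. W., 2020. Exact expressions for double descent and implicit regularization via surrogate random design. Advances in Neural Information Processing Systems 33.

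Dereziński, M., Liao, Z., Dobriban, E., Mahoney, M. W., 2021. Sparse sketches with small inversion bias. Conference on Learning Theory.

Dereziński, M., Mahoney, M. W., 2019. Distributed estimation of the inverse Hessian by determinantal averaging. Advances in Neural Information Processing Systems 32.

Dereziński, M., Warmuth, M. K., Hsu, D., 2022. Unbiased estimators for random design regression. Journal of Machine Learning Research 23.

Fernandes, M., Guerre, E., Horta, E., 2021. Smoothing quantile regressions. Journal of Business & Economic Statistics 39, 338–357.

Gibbs, I., Cherian, J. J., Candès, E. J., 2025. Correcting the coverage bias of quantile regression. arXiv:2511.00820.

Jiang, R., Yu, K., 2021. Smoothing quantile regression for a distributed system. Neurocomputing 466, 311–326.

Kato, K., 2012. Asymptotic normality of Powell's kernel estimator. Annals of the Institute of Statistical Mathematics 64, 255–273.

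Knight, K., 2008. Asymptotics of the regression quantile basic solution under misspecification. Applications of Mathematics 53, 223–234.

Koenker, R., Bassett, G., 1978. Regression quantiles. Econometrica 46, 33–50.

Lyons, R., 2014. Determinantal probability: basic properties and conjectures. Proceedings of the International Congress of Mathematicians. arXiv:1406.2707.

Møller, J., O'Reilly, E., 2021. Couplings for determinantal point processes and their reduced Palm distributions with a view to quantifying repulsiveness. Journal of Applied Probability 58. arXiv:1806.07347.

Niu, C., Liao, Z., Ling, Z., Mahoney, M. W., 2025. Fundamental bias in inverting random sampling matrices with application to sub-sampled Newton. International Conference on Machine Learning.

Nummelin, E., 1978. A splitting technique for Harris recurrent Markov chains. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 43, 309–318.

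Powell, J. L., 1991. Estimation of monotonic regression models under quantile restrictions. In: Nonparametric and Semiparametric Methods in Econometrics and Statistics. Cambridge University Press, Cambridge.

Tan, K. M., Battey, H., Zhou, W.-X., 2022. Communication-constrained distributed quantile regression with optimal statistical guarantees. Journal of Machine Learning Research 23.

Tropp, J. A., 2012. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12, 389–434.

Wang, S., Roosta, F., Xu, P., Mahoney, M. W., 2018. GIANT: globally improved approximate Newton method for distributed optimization. Advances in Neural Information Processing Systems 31.
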